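# FINITE SAMPLE BREAKDOWN POINTS OF SIMULTANEOUS M-ESTIMATES OF LOCATION AND SCATTER WITH IRREGULAR TAILS

Claude

*Autonomous unpublished manuscript*

Tyler (1994) derived the uniform finite sample breakdown point, over all univariate projections of a data set, of the MLE-type and S-type M-estimates of location and scale. His theorem needs a regularity condition on the tail of the loss $\rho$, and it leaves two possible answers when a certain threshold is an integer.

Here the tail condition is replaced by a much weaker one-sided condition, satisfied by every continuous nondecreasing loss, and the projections may have any dimension. Provided the sill of $\rho$ is large enough for the uncorrupted data, the breakdown threshold is an explicit function of the sill and of two further tail indices. The sill alone does not determine it. The two types of estimate have the same threshold in dimension one, but not in higher dimensions.

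Integer thresholds are treated for strictly increasing losses. A threshold due to outliers always produces breakdown. For a threshold due to inliers, in dimension one and under a uniform continuity condition, a criterion is given which is exact unless a proper solution ties with a solution of zero scale. The outcome can depend on the spacing of the data. For the multivariate $t$ maximum likelihood estimates with at least one degree of freedom, all integer cases are settled.

*AMS subject classifications.* 62F35, 62H12.

*Key words and phrases.* Breakdown, M-estimates, Matuszewska indices, projections, S-estimates, sill.

## 1. Introduction and summary.

Projection based multivariate statistics inherit their robustness from the location and scale statistics applied to the projected data. Tyler (1994) showed that the relevant quantity is a breakdown point which is uniform over projections. His main theorem, Theorem 4.1, evaluates it for two classes of simultaneous M-estimates. Let $n$ be the sample size, $c$ the largest number of data points in a hyperplane, and $a>n/(n-c)$ the sill of the loss. Under his Condition T, breakdown does not occur if the number $m$ of replaced points is less than

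$$\min\{n/a,\ n-c-n/a\}, \tag{1.1}$$

and it does occur if $m$ is greater. The case of equality is left undecided.

Related results concern special losses or other models.

- Maronna (1976) bounded the breakdown point of monotone multivariate M-estimates, and Tyler (1986) obtained it exactly for scatter about a known center.
- Dümbgen and Tyler (2005) treated the multivariate $t$ functionals. Their breakdown point at smooth distributions in $\mathbb R^p$ is $1/(\nu+p)$ for $\nu\ge1$ degrees of freedom.
- Davies (1987) and Lopuhaä and Rousseeuw (1991) treated multivariate S-estimates with a monotone, eventually constant score for scale.
- In regression with fixed designs, Mizera and Müller (1999) related breakdown to a variation exponent of the loss. Cauchy and $t$-type regression estimates were studied by Mizera and Müller (2002) and He, Simpson and Wang (2000).

This paper extends Tyler's theorem in three ways. First, Condition T is replaced by a one-sided condition, and (1.1) becomes

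$$\min\left\{\frac n\beta,\ \frac{a(n-c)-n}{a+\max(-\alpha,0)}\right\}. \tag{1.2}$$

Here $\alpha\le a\le\beta$ are the lower and upper Matuszewska indices of the tail. For a finite sill, Condition T is exactly the case $\alpha=a=\beta$. Outside this case (1.1) can be wrong, even for a smooth increasing loss asymptotic to the Cauchy loss.

Second, the result is proved for projections of every dimension $q\le p$ (Theorem 3.1). For $q=p$ it gives the ordinary breakdown thresholds of the multivariate estimates, with no assumption of convexity, uniqueness or general position.

Third, the case of equality is analyzed for strictly increasing losses (Section 4). For outliers it is settled in every dimension. For inliers it is settled when $q=1$, apart from exact ties, if the loss is uniformly continuous on the logarithmic scale. It is also settled for all $q$ for the $t$ maximum likelihood estimates with $\nu\ge1$. The remaining equality cases are not decided here.

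Two devices in the proofs come from Kent and Tyler (1991): the embedding of location and scatter in a scatter problem of one higher dimension, and the counting of data points near subspaces. Section 2 contains the definitions, and the longer proofs are in the Appendix.

## 2. Estimates, breakdown and tail indices.

Let $\rho:[0,\infty)\to\mathbb R$ be continuous, and let $\mathrm{PDS}(q)$ be the set of positive definite symmetric matrices of order $q$. For $(\mu,V)\in\mathbb R^q\times\mathrm{PDS}(q)$ put $d(z)^2=(z-\mu)'V^{-1}(z-\mu)$. For a sample $z_1,\dots,z_n$ in $\mathbb R^q$ put

$$L(\mu,V)=\sum_{i=1}^n\rho\{d(z_i)^2\}+\frac n2\log\det V. \tag{2.1}$$

An *MLE-type estimate* is a global minimizer of $L$. Call $(\mu,V)$ *scale optimal* if $L(\mu,V)\le L(\mu,\sigma^2V)$ for all $\sigma>0$. An *S-type estimate* is a scale optimal pair with smallest $\det V$. It is regarded as undefined if, for some $(\mu,V)$, the function $\sigma\mapsto L(\mu,\sigma^2V)$ has no minimum.

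For $q=1$ these are the estimates (4.3)–(4.5) of Tyler (1994). When $\rho$ is differentiable, write $\chi(s)=2s^2\rho'(s^2)-1$. Scale optimality then implies $\operatorname{ave}\{\chi(d(z_i))\}=q-1$, which for monotone $\chi$ is the constraint defining a multivariate S-estimate.

Let $\mathbf X=\{x_1,\dots,x_n\}\subset\mathbb R^p$ and $1\le q\le p$. Denote by $c_j$ the largest number of points of $\mathbf X$ in an affine subspace of codimension $j$, and assume $c=c_1<n$. In general position, $c_j=p-j+1$. Let $A$ range over the $q\times p$ matrices with $AA'=I$, and let $\mathbf Z$ range over the samples obtained by replacing $m$ points of $\mathbf X$. The other $n-m$ points are called *retained*.

Since solutions need not be unique, two terms are useful.

- The number $m$ is *safe* if the estimate exists for every $A\mathbf Z$ and all solutions lie in one compact subset of $\mathbb R^q\times\mathrm{PDS}(q)$.
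- It is *fatal* if no compact subset contains a solution for every $A\mathbf Z$. In particular, it is fatal if some $A\mathbf Z$ has no solution.

Fix any rule for choosing among solutions. The uniform breakdown point $\varepsilon^{**}$ is the least $m/n$ for which the chosen estimates fail to exist or fail to stay in a compact set. Whatever the rule, safe values do not cause breakdown and fatal values do. When $m=0$ is safe, as it will be below, $\varepsilon^{**}$ agrees for $q=1$ with (2.8) of Tyler (1994). For $q=p$ it is the ordinary replacement breakdown point.

Put $F(u)=\rho(e^{2u})$ for $u\ge0$. The sill is $a=\liminf_{u\to\infty}F(u)/u$. Define also

$$\alpha=\sup\Big\{b:\inf_{0\le u\le v}[F(v)-F(u)-b(v-u)]>-\infty\Big\},$$

$$\beta=\inf\Big\{b:\sup_{0\le u\le v}[F(v)-F(u)-b(v-u)]<\infty\Big\},$$

with $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$, and let $\alpha^-=\max(-\alpha,0)$. Then $\alpha\le a\le\beta$. The numbers $\alpha$ and $\beta$ are the Matuszewska indices of $s\mapsto\exp\rho(s^2)$; see Bingham, Goldie and Teugels (1987), Chapter 2.

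**CONDITION O.** Either $\alpha>-\infty$ or $\beta<\infty$.

Every nondecreasing $\rho$ satisfies Condition O, with $\alpha^-=0$. Since $F'(u)=\chi(e^u)+1$, so does every differentiable $\rho$ whose $\chi$ is bounded above or bounded below. Taking logarithms in Tyler's Condition T shows that its first part says $\alpha=a$ and its second part says $\beta=a$. Thus Condition T implies Condition O.

## 3. The breakdown thresholds.

For the MLE-type and the S-type estimates, respectively, define

$$\delta_M=\min\left\{\frac n\beta,\ \min_{1\le j\le q}\frac{a(n-c_j)-jn}{a+\alpha^-}\right\}, \tag{3.1}$$

$$\delta_S=\min\left\{\frac{qn}\beta,\ \frac{a(n-c)-qn}{a+\alpha^-}\right\}. \tag{3.2}$$

Both are taken to be zero if $\beta=\infty$ or $\alpha=-\infty$. The first term in each is called the outlier term, and the others the inlier terms.

To treat the two types together, let $n_*=n$ and $j\in\{1,\dots,q\}$ for the MLE-type, and let $n_*=qn$ and $j=1$ for the S-type. Write $\delta$ for $\delta_M$ or $\delta_S$. The assumption on the uncorrupted data is

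$$a(n-c_j)>jn_*\quad\text{for each such } j. \tag{3.3}$$

For $q=1$ this is Tyler's assumption $a>n/(n-c)$.

**THEOREM 3.1.** *Let $\rho$ be continuous, and suppose Condition O and (3.3) hold. For either type of estimate, $m=0$ and all $m<\delta$ are safe, and all $m>\delta$ are fatal. Consequently*

$$\varepsilon^{**}=(\lfloor\delta\rfloor+1)/n,$$

*unless $\delta$ is a positive integer, in which case $\varepsilon^{**}$ is $\delta/n$ or $(\delta+1)/n$.*

For $q=1$, both thresholds reduce to (1.2), and under Condition T to (1.1). The two new indices have simple roles. Outliers can be placed where the tail is steepest, and so their effect is measured by $\beta$. If $\alpha<0$, remote points can also be placed where the loss is falling. They then reward a shrinking scale more than exact inliers do, which accounts for $\alpha^-$.

Multiplying $\rho$ by a constant is the usual way to tune the breakdown point. The next result shows what such tuning can achieve.

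**COROLLARY 3.1.** *Suppose $a>0$ and $\alpha,\beta$ are finite, and consider the losses $\lambda\rho$, $\lambda>0$, for which (3.3) holds. Then*

$$\max_\lambda\delta_S=\frac{a(n-c)}{a+\alpha^-+\beta},\qquad \delta_M\le\frac{a(n-c_q)}{a+\alpha^-+q\beta}\le\frac{n-c_q}{q+1}.$$

*In particular, $\delta_S$ can be made equal to $(n-c)/2$ if and only if $\beta=a$ and $\alpha\ge0$.*

**PROOF.** All three indices are multiplied by $\lambda$. One term of (3.2) decreases in $\lambda$ and the other increases, and equating them gives the maximum. For $\delta_M$, combine $\beta\delta_M\le n$ with $(a+\alpha^-)\delta_M\le a(n-c_q)-qn$. The resulting bound does not depend on $\lambda$. □

When $\delta=(n-c)/2$, Theorem 3.1 gives $\varepsilon^{**}\ge\lfloor(n-c+1)/2\rfloor/n$. For $q=1$ and $q=p$ this is the upper bound for equivariant statistics [Davies (1987); Tyler (1994), (2.7) and (2.10)]. For a nondecreasing loss, then, the first part of Condition T is not needed to reach the optimal threshold, while the second part is necessary.

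As an example, let $\rho(t)=G\{\frac12\log(1+t)\}$, where $G'(u)=2+\cos\sqrt u$. This loss is smooth and strictly increasing, and $\rho(t)\sim\log t$ as for the Cauchy loss, so $a=2$. Since $G'$ stays close to each of its extreme values on arbitrarily long intervals, $\alpha=1$ and $\beta=3$. For $q=1$ and $c/n\to0$, the breakdown point tends to $1/3$, whereas (1.1) would give $1/2$. No multiple of $\rho$ has a limit above $2/5$.

Condition O cannot simply be omitted. Take $q=1$ and a loss $\rho_0$ covered by Theorem 3.1 with $\delta_M>1$. Let $\rho=\rho_0+g$, where $g(t)=0$ for $t\le1$ and $g(e^{2u})=u^2\sin^2\pi u$ for $u\ge0$. Then $\alpha=-\infty$ and $\beta=\infty$, so $\delta_M=0$. For a single replaced point $z$, however, some $\sigma\in[1,e]$ has $g(z^2/\sigma^2)=0$. Writing $L_0$ for the objective of $\rho_0$, we get $L(0,\sigma^2)\le L_0(0,1)+C$ with $C$ independent of $z$ and of the projection. Also $L\ge L_0$ everywhere. Inequality (A.4) below, applied to $L_0$, now shows that $m=1$ is safe for the MLE-type estimate.

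## 4. Integer thresholds.

Suppose now that $\delta$ is a positive integer. It remains to decide whether $m=\delta$ causes breakdown. The outlier term has a simple answer.

**THEOREM 4.1.** *Let $\rho$ be continuous and strictly increasing, and suppose (3.3) holds. For either type of estimate and any $q$, if $\delta=n_*/\beta$ is a positive integer, then $m=\delta$ is fatal.*

For monotone M-estimates of scatter about a known center, a corresponding strict inequality appears in the proof of Theorem 3.1 of Tyler (1986).

For the inlier term let $q=1$, and suppose that

$$m=n-c-n/a\ \text{ is a positive integer and }\ m<n/\beta. \tag{4.1}$$

Then $k=n/a$ is an integer. Choose a hyperplane containing $c$ points of $\mathbf X$, and choose $k$ points of $\mathbf X$ off it, at signed distances $r_1,\dots,r_k$. The univariate sample consisting of $r_1,\dots,r_k$ and $n-k$ zeros is called a *critical sample*. Up to translation, it is the projection of the corrupted sample obtained by moving the remaining $m$ points into the hyperplane. There are finitely many critical samples, since the $c$ points span the hyperplane.

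For a critical sample, write $L^*(\mu,\sigma)$ for $L(\mu,\sigma^2)$, and put

$$J=\liminf_{\sigma\to0}L^*(0,\sigma)\in[-\infty,\infty].$$

Let $\Theta=\mathbb R\times(0,\infty)$ for the MLE-type and $\Theta=\{0\}\times(0,\infty)$ for the S-type. Always $\inf_\Theta L^*\le J$.

**THEOREM 4.2.** *Let $q=1$, let $\rho$ be continuous and nondecreasing with $F$ uniformly continuous, and suppose (4.1) holds.*

(a) *If $\inf_\Theta L^*<J$ for every critical sample, then $m$ is safe.*

(b) *If $L^*>J$ throughout $\Theta$ for some critical sample, then $m$ is fatal.*

Uniform continuity holds whenever $\chi$ is bounded. If neither (a) nor (b) applies, then for some critical sample the infimum is attained and equals $J$. A proper solution then ties with the degenerate solution $\sigma=0$.

Suppose $\sigma=0$ is counted as a solution, and hence as breakdown, whenever the infimum is approached there. Then the condition in (a) is necessary and sufficient, since the proof shows that such degenerate solutions do not occur under (a). Without this convention the tied case is left open.

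Often the criterion does not depend on the data.

**COROLLARY 4.1.** *In Theorem 4.2, let $\rho$ be differentiable. If $\chi(s)>a-1$ for all large $s$, then $m$ is safe for both types. If $\chi(s)<a-1$ for all $s$, then $m$ is fatal for the S-type.*

**PROOF.** Since $n=ka$, we have $\sigma\,\partial L^*(0,\sigma)/\partial\sigma=\sum_{i=1}^k\{a-1-\chi(r_i/\sigma)\}$. In the first case this is negative for small $\sigma$, so (a) applies. In the second it is positive for all $\sigma$, so (b) applies. □

Consider finally the Student $t$ loss $\rho(t)=\frac12(\nu+q)\log(\nu+t)$, for which $\alpha=a=\beta=\nu+q$.

**COROLLARY 4.2.** *For the $t$ loss under (3.3), $\varepsilon^{**}=\lceil\delta\rceil/n$ holds for the MLE-type when $\nu\ge1$ and $q$ is arbitrary, and for the S-type when $\nu>0$ and $q=1$.*

For example, if $\mathbf X$ is in general position, $\nu\ge1$ and $n>\nu+p$, the multivariate $t$ maximum likelihood estimate has replacement breakdown point

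$$\frac1n\left\lceil\min\left\{\frac n{\nu+p},\ \frac{n\nu}{\nu+p}-1\right\}\right\rceil .$$

The restriction $\nu\ge1$ is needed. Take $p=q=1$, $\nu=\frac12$, $n=9$ and $c=2$, with the repeated value at $0$. Then $\delta=1$ and $k=6$. With $\zeta=\mu+\mathrm i\sigma/\sqrt2$, direct substitution gives

$$L^*(\mu,\sigma)-J=\frac32\log\left\{\Big(\frac{|\zeta|}{\operatorname{Im}\zeta}\Big)^3\prod_{i=1}^6\frac{|\zeta-r_i|}{|r_i|}\right\}. \tag{4.2}$$

First let $\mathbf X=\{0,0,\pm1,\pm2,\pm3,4\}$, and take the $r_i$ to be $\pm1,\pm2,\pm3$. With $\theta=\arg\zeta$, the expression in braces is a product of three factors $|\zeta^2-r^2|/(r^2\sin\theta)$. If $\cos2\theta\le0$, then $|\zeta^2-r^2|>r^2$. Otherwise $|\zeta^2-r^2|\ge r^2|\sin2\theta|>r^2\sin\theta$. Every factor therefore exceeds one, and the MLE-type estimate has $\varepsilon^{**}=1/9$.

Next let $\mathbf X=\{0,0,1+h,1+2h,\dots,1+7h\}$ with $h>0$ small. At $\zeta=1+\mathrm ih$ the expression in braces is $O(h^3)$ for every critical sample. The MLE-type estimate now has $\varepsilon^{**}=2/9$, whereas the S-type estimate has $\varepsilon^{**}=1/9$.

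Thus both alternatives in part (a) of Tyler's Theorem 4.1 occur with the same $\rho$, $n$ and $c$, and his two types of estimate can have different breakdown points at the same data.

## APPENDIX

Throughout, $C$ denotes a finite constant which may change from line to line. It may depend on $\mathbf X$, $\rho$, $m$, $q$ and on quantities that have been fixed, but not on $A$, $\mathbf Z$ or $(\mu,V)$. Write $x^+=\max(x,0)$. By (3.3), $a>0$, and so $\rho$ is bounded below.

**Preliminary lemmas.** Put $\phi(d)=\frac12\log(1+d^2)$. Both $\phi(d)-(\log d)^+$ and $\rho(d^2)-F\{(\log d)^+\}$ are bounded. Hence, for $0<a'<a$,

$$\rho(d^2)\ge a'\phi(d)-C. \tag{A.1}$$

Likewise, for finite $\beta'>\beta$ and $\kappa>\alpha^-$,

$$\rho(d^2)-\rho(d_0^2)\ge-\beta'\{\phi(d_0)-\phi(d)\}^+-\kappa\{\phi(d)-\phi(d_0)\}^+-C. \tag{A.2}$$

Following Kent and Tyler (1991), let $\bar z=(z',1)'$ and

$$Q=\begin{pmatrix}V+\mu\mu'&\mu\\ \mu'&1\end{pmatrix}^{-1}.$$

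Then $\bar z'Q\bar z=1+d(z)^2$ and $\det Q=1/\det V$. The map $(\mu,V)\mapsto Q$ is a homeomorphism onto the set of $Q\in\mathrm{PDS}(q+1)$ whose inverse has last diagonal entry $1$. Denote the eigenvalues of $Q$ by $e^{2\lambda_1}\ge\dots\ge e^{2\lambda_{q+1}}$. The constraint on $Q^{-1}$ implies $\lambda_1\ge0\ge\lambda_{q+1}$. Bounds on $\lambda_1$ and $|\lambda_{q+1}|$ confine $(\mu,V)$ to a compact set.

Put $N_j=n-m-c_j$, so that $N_1\le\dots\le N_q$.

**LEMMA A.1.** *For each $j\le q$, at least $N_j$ retained points satisfy $\phi\{d(Ax)\}\ge\lambda_j^+-C$.*

**PROOF.** Let $\xi_1,\dots,\xi_j$ be orthonormal in $\mathbb R^{q+1}$. The affine functions $x\mapsto\xi_i'\overline{Ax}$ are linearly independent, so their common zero set is empty or has codimension $j$. It thus contains at most $c_j$ points of $\mathbf X$. By compactness of the set of all $(A,\xi_1,\dots,\xi_j)$, there is a fixed $\eta>0$ such that $\sum_{i\le j}(\xi_i'\overline{Ax})^2\ge\eta$ for all but at most $c_j$ points of $\mathbf X$. Apply this to the first $j$ eigenvectors of $Q$, and use $\phi\ge0$. □

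Let $\Delta_j=\lambda_j^+-\lambda_{j+1}^+\ge0$ for $j\le q$. Then

$$\sum_j\Delta_j=\lambda_1,\qquad \tfrac12\log\det V\ge-\sum_j j\Delta_j+|\lambda_{q+1}|. \tag{A.3}$$

**LEMMA A.2.** *Suppose $N_1\ge0$, and let $a',\beta',\kappa$ be as above. For every sample $A\mathbf Z$, every $(\mu,V)$ and every $t\ge0$,*

$$L(\mu,V)-L(0,I)\ge\sum_{j=1}^q(a'N_j-m\kappa-jn)\Delta_j+(n-m\beta')|\lambda_{q+1}|-C, \tag{A.4}$$

$$L(\mu,V)-L(\mu,e^{2\lambda_1}V)\ge(a'N_1-m\kappa-qn)\lambda_1-C, \tag{A.5}$$

$$L(0,e^{2t}I)-L(0,I)\ge(qn-m\beta')t-C. \tag{A.6}$$

*If $m=0$, the terms containing $m$ are absent and $\alpha,\beta$ need not be finite.*

**PROOF.** Order the retained points by decreasing distance and put $N_0=0$. By Lemma A.1 and (A.1), their total loss at $(\mu,V)$ is at least

$$a'\sum_{j=1}^q(N_j-N_{j-1})\lambda_j^+-C=a'\sum_{j=1}^qN_j\Delta_j-C.$$

Their loss at $(0,I)$ is bounded. For a replaced point $z$, the difference $\phi\{d(z)\}-\phi(|z|)$ lies in $[\lambda_{q+1},\lambda_1]$. By (A.2), its contribution to the left side of (A.4) is at least $-\beta'|\lambda_{q+1}|-\kappa\lambda_1-C$. Adding these bounds and using (A.3) proves (A.4).

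For (A.5), the retained loss at $(\mu,V)$ is at least $a'N_1\lambda_1-C$. At $(\mu,e^{2\lambda_1}V)$ it is bounded, because $e^{-\lambda_1}d(z)\le|\bar z|$. For a replaced point, $\phi(d)-\phi(e^{-\lambda_1}d)\in[0,\lambda_1]$, so it contributes at least $-\kappa\lambda_1-C$. The determinant contributes $-qn\lambda_1$.

In (A.6), the retained losses are bounded, each replaced point contributes at least $-\beta't-C$, and the determinant contributes $qnt$. □

The next lemma is a form of the classical rising sun argument.

**LEMMA A.3.** (a) *If $a<a'<\infty$, there are arbitrarily large $\tau$ such that $F(\tau)-F(\tau-h)\le a'h$ for $0\le h\le\tau$.*

(b) *If $\alpha,\beta$ are finite and $b>\alpha$, then for each $\tau>0$ there is an $\omega\ge\tau$ such that $F(\omega)-F(\omega-h)\le bh$ for $0\le h\le\tau$.*

**PROOF.** (a) The continuous function $F(u)-a'u$ is unbounded below. Let $\tau$ minimize it on $[0,T]$, and let $T\to\infty$.

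(b) Put $G(u)=F(u)-bu$. Its increments over intervals of length at most $\tau$ are bounded in absolute value, say by $B$. Since $b>\alpha$, there are $u<v$ with $G(v)<G(u)-B$. A minimizer $\omega$ of $G$ on $[u,v]$ must exceed $u+\tau$, and it has the required property. □

**Proof of Theorem 3.1.** *Safe values.* Let $m=0$ or $m<\delta$. Then $a',\beta',\kappa$ can be chosen so that all the coefficients in (A.4) are positive for the MLE-type, and those in (A.5) and (A.6) are positive for the S-type.

For the MLE-type, (A.4) places $\{L\le L(0,I)\}$ in a fixed compact set. A minimizer therefore exists, and all minimizers lie in that set.

For the S-type, fix $(\mu,V)$. At least $N_1$ projected points differ from $\mu$, and $a'N_1>qn$. Hence $L(\mu,\sigma^2V)\to\infty$ as $\sigma\to0$. The same holds as $\sigma\to\infty$, so the minimum over $\sigma$ is attained. By (A.5), all scale optimal pairs have $\lambda_1\le C$. By (A.6), some scale optimal pair has $\det V\le C_1$, for a fixed constant $C_1$. The scale optimal pairs with $\det V\le C_1$ form a nonempty closed set, on which $\lambda_1$ is bounded above and $\sum_j\lambda_j$ is bounded below. This set is therefore contained in a fixed compact set. It follows that $\det V$ attains its minimum on it, and that $m$ is safe.

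*Fatal values.* Suppose $m\ge1$ is not fatal, and let the compact set $K$ contain a solution for every $A\mathbf Z$. It will be shown that $m\le\delta$. Note that solutions of both types are scale optimal. Let $e_1$ be the first coordinate vector in $\mathbb R^q$.

*Step 1: outliers.* Fix $A$ and the retained points, and put all replaced points at a point $y$ with $Ay=re_1$. Take a solution $(\mu,V)\in K$, and let $w=\log d(Ay)$. Then $w=\log r+O(1)$ as $r\to\infty$. Hence the positive values of $w$ obtained in this way form a set $W$ which, for some fixed $B$, meets every interval $[u,u+B]$ with $u\ge0$.

Let $0\le h\le w$ and $g=(Ay-\mu)/d(Ay)$. Compare $V$ with

$$V_h=V+(e^{2h}-1)gg'\quad\text{(MLE-type)},\qquad V_h=e^{2h}V\quad\text{(S-type)}.$$

In both cases the determinant term increases by $n_*h$, the distance of $Ay$ is multiplied by $e^{-h}$, and no distance increases. Let $R$ be the change in the total loss of the retained points. Their distances are bounded, so $|R|\le C$. Optimality gives

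$$m\{F(w)-F(w-h)\}\le n_*h+R. \tag{A.7}$$

Suppose $\alpha>-\infty$. Given $0\le u\le v$, choose $w\in W\cap[v,v+B]$. Then $F(v)\le F(w)+C$, and (A.7) with $h=w-u$ yields

$$F(v)-F(u)\le(n_*/m)(v-u)+C. \tag{A.8}$$

Thus $\beta\le n_*/m$.

Suppose instead that $\beta<\infty$. Replacing $V$ by $e^{-2h}V$, $h\ge0$, increases the retained loss by at most $C(1+h)$ and decreases the determinant. Scale optimality gives $F(w+h)-F(w)\ge-C(1+h)$ for $w\in W$. Given $B\le u\le v$, choose $w\in W\cap[u-B,u]$. Then $F(u)\le F(w)+C$, and hence $F(v)-F(u)\ge-C(1+v-u)$. By continuity this extends to $0\le u\le v$, and so $\alpha>-\infty$.

Under Condition O, therefore, both indices are finite, $m\le n_*/\beta$, (A.8) holds, and

$$|F(v)-F(u)|\le C(1+|v-u|). \tag{A.9}$$

*Step 2: inliers.* Suppose $m$ exceeds the inlier term with index $j$. With $N=N_j^+$, this implies $aN-m\alpha^-<jn_*$. Choose $a'>a$ and $b$ so that

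$$\gamma=jn_*-a'N-mb>0,$$

where $b=0$ if $\alpha\ge0$, and $\alpha<b<0$ otherwise.

Let $H$ be an affine subspace of codimension $j$ containing $c_j$ points of $\mathbf X$. A translation of the data only changes $K$, so assume $0\in H$. Choose $A$ with its first $j$ rows spanning $H^\perp$. Choose the retained points so that exactly $N$ of them lie off $H$.

Take a large $\tau$ as in Lemma A.3(a), and put

$$V_0=\operatorname{diag}(e^{-2\tau}I_j,\ I_{q-j}).$$

If $\alpha<0$, take $\omega$ as in Lemma A.3(b) and put all replaced points at $y$ with $Ay=e^{\omega-\tau}e_1$. If $\alpha\ge0$, put them at $0$, and omit the terms containing $\omega$ below. At $(0,V_0)$, the retained points in $H$ have bounded distances, and the other $N$ have log distances $\tau+O(1)$. The constants below do not depend on $\tau$ or $\omega$.

For the MLE-type, (A.9) and Lemma A.3 give

$$L(0,V_0)-L(0,I)\le N\{F(\tau)-F(0)\}+m\{F(\omega)-F(\omega-\tau)\}-jn\tau+C\le-\gamma\tau+C.$$

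On the other hand, for $(\mu,V)\in K$ the difference $\phi\{d(z)\}-\phi(|z|)$ is bounded uniformly in $z$. So $L(\mu,V)\ge L(0,I)-C$ on $K$ by (A.9). For large $\tau$, $K$ contains no minimizer, a contradiction.

For the S-type, $j=1$. For $t\ge0$,

$$L(0,e^{2t}V_0)-L(0,V_0)\ge qnt-N[F(\tau)-F\{(\tau-t)^+\}]-m[F(\omega)-F\{(\omega-t)^+\}]-C.$$

Put $t'=\min(t,\tau)$. The first square bracket is at most $a't'$. By Lemma A.3(b) and (A.8), the second is at most $bt'+(qn/m)(t-t')+C$. The right side is consequently at least $\gamma t'-C$.

Since the S-type estimate is defined, $L(0,e^{2t}V_0)$ has a minimizer $t\in\mathbb R$. For large $\tau$, the last bound forces $t\le C/\gamma$. Thus there is a scale optimal pair whose log determinant is at most $2qC/\gamma-2\tau$. The determinant of the S-type estimate tends to zero as $\tau\to\infty$, again a contradiction. □

**Proof of Theorem 4.1.** Suppose $m=n_*/\beta$ is not fatal. By Step 2, $n-m>c$, so the retained points do not lie in a hyperplane. In Step 1 there is therefore an $\eta_0>0$ such that, for each $\mu$ and each unit vector $v$, some retained point has $|v'(Ax-\mu)|\ge\eta_0$.

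For the MLE-type, passing from $V$ to $V_h$ reduces $d(Ax)^2$ by

$$(1-e^{-2h})\{(Ax-\mu)'V^{-1}g\}^2.$$

For the S-type the reduction is at least as large, by the Cauchy–Schwarz inequality and $g'V^{-1}g=1$. The same identity shows that $|V^{-1}g|$ is bounded away from zero for $(\mu,V)\in K$. Hence, for $h\ge1$, some retained squared distance falls by at least a fixed positive amount, and none rises. These distances are bounded and $\rho$ is continuous and strictly increasing, so $R\le-m\eta$ for a fixed $\eta>0$. Now (A.7) becomes

$$F(w)-F(w-h)\le\beta h-\eta,\qquad w\in W,\quad 1\le h\le w.$$

Choose $w_0<w_1<\cdots$ in $W$ with gaps in $[1,B+1]$, and put $b=\beta-\eta/(B+1)$. Then $F(w_{i+1})-F(w_i)\le b(w_{i+1}-w_i)$ for all $i$. Summing and using (A.9) gives $F(v)-F(u)\le b(v-u)+C$ for all $0\le u\le v$. Since $b<\beta$, this contradicts the definition of $\beta$. □

**Proof of Theorem 4.2.** Under (b), the infimum over $\Theta$ is not attained for the critical sample, so the estimate does not exist there.

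For (a), define $\mathcal R_\eta=\{(\mu,\sigma):\sigma\ge\eta(1+|\mu|)\}$.

*Claim.* There is an $\eta\in(0,1]$ such that, for every sample $A\mathbf Z$, each pair outside $\mathcal R_\eta$ can be replaced by a pair in $\mathcal R_\eta$ at which $L$ is smaller by at least $\eta$. For the S-type, this can be done without changing $\mu$.

Suppose not. For each $\eta=1/l$ take a counterexample, with unit direction $v_l$ and pair $(\mu_l,\sigma_l)$. Then $\sigma_l/D_l\to0$, where $D_l=1+|\mu_l|$. Along a subsequence, the retained set is fixed, $v_l\to v$, and $\mu_l\to\mu_0\in[-\infty,\infty]$.

Let $k'$ be the number of retained points for which $(v_l'x-\mu_l)/D_l$ has a nonzero limit. If $\mu_0$ is infinite, then $k'=n-m=k+c$. Otherwise $k'\ge k$, with equality only if the hyperplane $v'x=\mu_0$ contains $c$ retained points. By monotonicity of $\rho$ and (A.1), for any $a'\in(0,a)$,

$$L(\mu_l,\sigma_l^2)-L(\mu_l,D_l^2)\ge(a'k'-n)\log(D_l/\sigma_l)-O(1).$$

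If $k'>k$, the right side tends to infinity for $a'$ close to $a$. This is impossible, since $(\mu_l,D_l)\in\mathcal R_{1/l}$. Hence $\mu_0$ is finite, $\sigma_l\to0$, and the $k$ retained points off the hyperplane define a critical sample with $r_i=v'x_i-\mu_0$.

Choose $(\theta,s)\in\Theta$ with $L^*(\theta,s)<J$, and compare $(\mu_l,\sigma_l)$ with $(\mu_l+\theta,s)$. For the $k$ points off the hyperplane, uniform continuity of $F$ gives

$$\rho\{(v_l'x_i-\mu_l)^2/\sigma_l^2\}=\rho(r_i^2/\sigma_l^2)+o(1).$$

Their losses at $(\mu_l+\theta,s)$ converge to $\rho\{(r_i-\theta)^2/s^2\}$.

For the other $n-k$ points, retained or replaced, the following bound holds uniformly in the residual $r$ from $\mu_l$:

$$\rho(r^2/\sigma_l^2)-\rho\{(r-\theta)^2/s^2\}\ge\rho(0)-\rho(\theta^2/s^2)-o(1).$$

For $|r|\le\sigma_l^{1/2}$ it follows from continuity and $\rho\ge\rho(0)$. For $|r|>\sigma_l^{1/2}$ and large $l$, we have $|r|/\sigma_l\ge|r-\theta|/s$, so the left side is nonnegative. Summing,

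$$L(\mu_l,\sigma_l^2)-L(\mu_l+\theta,s^2)\ge L^*(0,\sigma_l)-L^*(\theta,s)-o(1).$$

The lower limit of the right side is positive, and $(\mu_l+\theta,s)\in\mathcal R_{1/l}$ for large $l$. For the S-type, $\theta=0$. This contradiction proves the claim.

On $\mathcal R_\eta$, the trace $\operatorname{tr}Q=1+(1+\mu^2)/\sigma^2$ is bounded, and hence so is $\lambda_1$. Choose $\beta'>\beta$ with $m\beta'<n$. Then (A.4) gives

$$L(\mu,\sigma^2)-L(0,1)\ge(n-m\beta')|\lambda_2|-C\quad\text{on }\mathcal R_\eta.$$

Together with the claim, this shows that $m$ is safe for the MLE-type. For the S-type, the claim shows that the minimum over $\sigma$ is attained for each $\mu$, and that every scale optimal pair lies in $\mathcal R_\eta$. Inequality (A.6) then completes the argument, as in the proof of Theorem 3.1. □

**Proof of Corollary 4.2.** For the S-type, apply Theorems 3.1 and 4.1 and Corollary 4.1, noting that $\chi(s)+1=as^2/(\nu+s^2)<a$.

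For the MLE-type, it remains to show that a positive integer $m=\delta=n-c_j-jn/a$ is fatal. The argument is of the kind used for necessary conditions for existence by Kent and Tyler (1991). Choose $H$ and $A$ as in Step 2 and put the replaced points in $H$. Then $N=jn/a$ original points remain off $H$.

After rescaling $V$ by $\nu$, the objective is, up to a constant,

$$\Lambda(Q)=\frac a2\sum_i\log\bar z_i'Q\bar z_i-\frac n2\log\det Q,$$

where $Q^{-1}$ has last diagonal entry $1$. Suppose $Q$ is a minimizer. Let $E$ be the $j$-dimensional $Q$-orthogonal complement of the span of $\{\bar z:z\in AH\}$. Let $P$ be the $Q$-orthogonal projection onto $E$, and put $Q_1=Q+P'QP$.

Then $\det Q_1=2^j\det Q$. The quadratic form is unchanged at the points in $AH$ and at most doubled at the other $N$. Since $aN=jn$, we get $\Lambda(Q_1)\le\Lambda(Q)$, with equality only if these $N$ vectors $\bar z_i$ all lie in $E$.

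Let $\gamma\le1$ be the last diagonal entry of $Q_1^{-1}$. Then $\gamma Q_1$ satisfies the constraint, and

$$\Lambda(\gamma Q_1)=\Lambda(Q_1)+\tfrac n2(\nu-1)\log\gamma\le\Lambda(Q_1).$$

By minimality of $Q$, both inequalities are equalities. So the $N$ vectors lie in $E$, and the corresponding points of $\mathbf X$ lie in an affine subspace of codimension $j'=q+1-j$. By (3.3),

$$jn/a\le c_{j'}<n-j'n/a.$$

This gives $a>q+1$, that is, $\nu>1$. Finally,

$$Q_1^{-1}=Q^{-1}-\tfrac12PQ^{-1},$$

and $PQ^{-1}$ is positive semidefinite with range $E$. As $E$ contains vectors with last coordinate $1$, it follows that $\gamma<1$. The second inequality is then strict, a contradiction. Hence no minimizer exists, and $m$ is fatal. □
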